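\documentclass[10pt]{article}
\usepackage[T1]{fontenc}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\Ent}{\operatorname{Ent}}
\newcommand{\cc}{\mathbf{c}}

\begin{document}

\title{Utility maximization with non-concave technology:\\
optimal growth and poverty traps from a maximal inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the one-sector, infinite horizon growth problem of Ramsey and Skiba. The production function is of class $\mathcal C^1$, vanishes at zero, has positive derivative, is unbounded and grows at most linearly; its shape is otherwise arbitrary. The utility is smooth and concave, and satisfies Inada and growth conditions.

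We show that the value function and the optimal consumption are explicit functions of the deficits in two maximal inequalities for continuous martingales. Technology and preferences enter these inequalities separately and linearly. A capital stock is an optimal steady state if, and only if, both inequalities hold.

With constant relative risk aversion, the critical risk aversion of a steady state is therefore the best constant in an inequality of Doob's $L\log L$ type. In this case we deduce an explicit optimality test, whose necessary and sufficient forms differ by a factor $6$. At an unstable steady state with a single-peaked net gain on each side, we compute the critical risk aversion within a sharp factor $2$. For a concave-convex-concave technology with two steady states and endogenous growth, we obtain the whole phase diagram as risk aversion varies.
\end{abstract}

\tableofcontents

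\section{Introduction}

Since Ramsey (1928), the basic model of growth theory has been that of a planner who maximizes
\[
\int_0^{+\infty}e^{-\rho t}u(c(t))\dd t\qquad\text{subject to}\qquad \dot k=F(k)-c,\quad k\ge0,\quad c\ge 0 .
\]
Skiba (1978) observed that, when $F$ is not concave, the fate of the economy may depend on its initial capital. Bartaloni (2014) considered a concave-convex-concave technology which allows endogenous growth; see also Acquistapace and Bartaloni (2017). He proved that optimal controls exist and that the value function is a viscosity solution of the Hamilton-Jacobi-Bellman (HJB) equation. He named the description of the optimal trajectories as the real goal of the theory.

The obstacle is well known. The Euler equation says that steady states are roots of $F'(k)=\rho$, but it does not say which roots are optimal. A saddle point may be a poverty trap, or the planner may prefer to leave it. An unstable steady state may be the threshold between decline and growth, or this role may pass to an indifference point, where consumption jumps. These alternatives depend on $F$ and $u$ globally, and in applications they are usually decided by computing invariant manifolds numerically.

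We show that they are decided by a martingale inequality. Our hypotheses are (H1)--(H3) below: essentially $F'>0$, $u''<0$, the Inada conditions and some growth bounds. Let $M$ be the net gain $F(k)-\rho k$, written as a function of the output $y=F(k)$, and let $\Psi$ be a primitive of $-\log u'$. Then \emph{the stock with output $y$ is an optimal steady state if, and only if,}
\begin{equation}\label{intro}
\max\Big\{\E\big[M(\sup_t X_t)\big],\ \E\big[M(\inf_t X_t)\big]\Big\}-M(y)\ \le\ \E\big[\Psi(X_\infty)\big]-\Psi(y)
\end{equation}
\emph{for every continuous martingale $X$ which starts at $y$ and stays in a compact subset of $(0,+\infty)$.} The growth problem itself is deterministic; the martingales are auxiliary.

More precisely, our results are the following.

1. The amounts by which the two inequalities in \eqref{intro} fail determine the value function and the optimal consumption at every stock, through explicit formulas. The indifference points are the roots of a scalar equation in these two deficits (Theorem \ref{main}).

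2. Condition \eqref{intro} is linear in the pair $(M,\Psi)$, although $F$ sits inside $u$ in the original problem. Hence optimality of a given steady output is preserved when we average net gains and risk aversions of different economies (Corollary \ref{cone}). With constant relative risk aversion $\sigma$, a steady state is optimal exactly when $\sigma\ge\sigma^*$, where $\sigma^*$ is the best constant in an inequality of $L\log L$ type (Corollary \ref{critical}).

3. For the same utilities we obtain tests which involve only quadratures and a supremum over one real variable. For a technology of any shape there is an explicit number $\Gamma$ such that $\Gamma\le1/4$ is sufficient and $\Gamma\le 3/2$ is necessary for optimality (Theorem \ref{test}). At an unstable steady state with a single-peaked net gain on each side, an explicit number $\Theta$ satisfies $\Theta\le\sigma^*\le2\Theta$, and both constants are sharp (Theorem \ref{two}).

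4. Consider Bartaloni's technology, in the case of two steady states and endogenous growth. As $\sigma$ increases, the economy passes from growth at every initial stock, to a trap bounded by an indifference point, and then (if $F$ is twice differentiable at the unstable steady state) to a trap bounded by that steady state, with continuous consumption. No regime reappears (Theorem \ref{phase}).

Much is known about the qualitative picture. For monotone paths and thresholds see Dechert and Nishimura (1983), Hartl (1987) and Askenazy and Le Van (1999). For existence see also Akao, Ishii, Kamihigashi and Nishimura (2019), and for the role of the net gain see Kamihigashi and Roy (2007). We claim no novelty for the qualitative statements in Theorem \ref{main}, which come out of the proof of the formula.

The closest works concern the optimality of steady states. Wagener (2003) and Kiseleva and Wagener (2015) relate the changes of regime to bifurcations of the Hamiltonian system. Hartl, Kort, Feichtinger and Wirl (2004) show, in an investment model, that the policy may be continuous at an unstable node. For the growth model, Akao, Kamihigashi and Nishimura (2019b) take up the open question of the optimality of a steady state in the convex part of $F$, and show that it can occur. The same authors (2019a) bound the level at which the upper steady state of a convex-concave model stops being optimal, and show that it depends on the curvature of $u$. To our knowledge, neither a necessary and sufficient inequality on the data such as \eqref{intro}, nor two-sided tests with absolute constants, were available.

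On the probabilistic side we use the martingales of Az\'ema and Yor (1979). The stopping problem behind \eqref{intro} is of the kind solved by the maximality principle of Peskir (1998); see also Ob{\l}\'oj (2007). The new point is its link with growth theory. When output is the independent variable, the Euler equation coincides with Peskir's equation for the stopping boundary, and a change of unknown turns one optimality equation into the other (Lemma \ref{transfer}). We were also guided by the theory of travelling fronts; see Remark \ref{fronts}.

The paper is arranged as follows. Section 2 describes the model, and Section 3 contains the preliminary results. In Section 4 we compute the value function and the optimal controls. Section 5 gives the explicit criteria, and Section 6 applies the theory to the concave-convex-concave technology.

\section{The model}

\subsection{Qualitative description}

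A single good can be consumed or accumulated, and capital must stay non-negative. Output increases with capital, but returns may switch between increasing and decreasing any number of times. So output can replace capital as the state variable.

The technology and the discount rate will act through the net gain, which is output minus the interest on the capital needed to produce it. In the optimality criterion, preferences will act only through the absolute risk aversion $-u''/u'$, which here measures the reluctance to let consumption vary over time. We allow $u(0)=-\infty$, in order to include relative risk aversions greater than one.

\subsection{Quantitative description}

We write $x_+=\max\{x,0\}$ and $x_-=\max\{-x,0\}$. We fix $\rho>0$ and assume the following.
\begin{itemize}
\item[(H1)] $F\in\mathcal C^1([0,+\infty))$, $F(0)=0$, $F'>0$ in $[0,+\infty)$ and $F(+\infty)=+\infty$.
\item[(H2)] $u\in\mathcal C^2((0,+\infty))$, $u'>0>u''$, $u'(0^+)=+\infty$ and $u'(+\infty)=0$. We set $u(0):=u(0^+)\ge-\infty$.
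\item[(H3)] There are $\ell,C>0$ such that, for all $k\ge0$ and $c>0$,
\[
F(k)\le \ell k+C,\qquad \int_0^{+\infty}e^{-\rho t}u_+(e^{\ell t})\dd t<+\infty,\qquad u_-(c/2)\le C\,(1+u_-(c)).
\]
\end{itemize}
The data in Bartaloni (2014) satisfy these hypotheses as soon as $u''$ does not vanish.

\begin{defn}
For $k_0>0$, the set $\Lambda(k_0)$ of \emph{admissible controls} consists of the locally integrable $c\ge0$ for which the solution of $\dot k=F(k)-c$, $k(0)=k_0$, is defined and non-negative in $[0,+\infty)$. We set
\[
U(c):=\int_0^{+\infty}e^{-\rho t}u(c(t))\dd t,\qquad V(k_0):=\sup_{c\in\Lambda(k_0)}U(c).
\]
A stock $k>0$ is an \emph{optimal steady state} if the constant control $F(k)$ is optimal at $k$, that is, if $\rho V(k)=u(F(k))$. The set of optimal steady states is denoted by $\mathcal S$.
\end{defn}

\begin{defn}
The \emph{net gain} and its derivative are
\[
M(y):=y-\rho F^{-1}(y),\qquad m(y):=M'(y)=1-\frac{\rho}{F'(F^{-1}(y))}.
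\]
We set $q:=-\log u'$ and $A:=q'=-u''/u'$, and we let $\Psi$ be a primitive of $q$. For $y,c>0$ we define
\begin{align*}
D(y,c)&:=\Psi(y)-\Psi(c)-q(c)(y-c)=\int_c^yA(z)(y-z)\dd z,\\
\Pi(y,c)&:=u(c)+u'(c)(y-c)=u(y)+\int_c^y|u''(z)|(y-z)\dd z .
\end{align*}
\end{defn}

\begin{defn}
For $y>0$, let $\mathcal X(y)$ be the class of continuous martingales $(X_t)_{t\ge0}$, on any filtered probability space, such that $X_0=y$ and $X$ takes values in some compact subset of $(0,+\infty)$. Write $X_\infty$, $\overline X$ and $\underline X$ for the limit, the supremum and the infimum of $X$. The \emph{deficits} at $y$ are
\begin{align*}
\Delta^+(y)&:=\sup_{X\in\mathcal X(y)}\Big\{\E[M(\overline X)]-M(y)-\E[\Psi(X_\infty)]+\Psi(y)\Big\},\\
\Delta^-(y)&:=\sup_{X\in\mathcal X(y)}\Big\{\E[M(\underline X)]-M(y)-\E[\Psi(X_\infty)]+\Psi(y)\Big\}.
\end{align*}
\end{defn}

\begin{rem}
The constant martingale shows that $\Delta^\pm\ge0$. Thus \eqref{intro} means $\Delta^+(y)=\Delta^-(y)=0$. Since $\Psi$ is convex, Jensen's inequality gives
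\begin{equation}\label{jensen}
\Delta^-(y)\le\max_{[0,y]}M-M(y).
\end{equation}
\end{rem}

\section{Preliminary results}

The growth conditions (H3) control the behaviour of admissible paths at infinite time.

\begin{lem}\label{tails}
i) $U$ is well defined, with values in $[-\infty,+\infty)$, and $V$ is locally bounded in $(0,+\infty)$. Along every positive admissible path, $\limsup_{t\to+\infty}e^{-\rho t}V(k(t))\le0$.

ii) If an admissible path is positive and $U(c)>-\infty$, then $e^{-\rho t}u_-(F(k(t)))\to0$ as $t\to+\infty$.
\end{lem}

\begin{proof}
i) Let $k_0\le\bar k_0$. By Gronwall's lemma and the state equation, $\int_n^{n+1}c\le C_1e^{\ell n}$ for every $n\in\mathbb N$, where $C_1\ge1$ depends only on $\bar k_0$ and the data. The function $v(c):=u(1+c)-u(1)$ is concave and increasing, $v(0)=0$, and $u_+\le v+u_+(1)$. By Jensen's inequality,
\[
\int_n^{n+1}u_+(c(t))\dd t\le u_+(1)+C_1v(e^{\ell n})\le C_2\big(1+u_+(e^{\ell n})\big).
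\]
By (H3), the quantity $\eta(t):=\sup_{c\in\Lambda(k_0)}\int_t^{+\infty}e^{-\rho s}u_+(c(s))\dd s$ is bounded uniformly for $k_0\le \bar k_0$ and tends to $0$. Now $u(F(k_0))/\rho\le V(k_0)\le\eta(0)$. Concatenating controls, we get $e^{-\rho t}V(k(t))\le\eta(t)$.

ii) Let $0<\ell_0\le F'\le\ell_1$ in $[0,1]$. It is enough to consider the times at which $k(t)\le e^{-\ell_1}$. Then $k(s)\le k(t)e^{\ell_1(s-t)}\le1$ in $[t,t+1]$, and so $\int_t^{t+1}c\le e^{\ell_1}k(t)$. The function $u_-$ is convex and non-increasing. Applying the last condition in (H3) finitely many times, and then Jensen's inequality, we obtain
\[
u_-(F(k(t)))\le u_-(\ell_0k(t))\le C_3\big(1+u_-(e^{\ell_1}k(t))\big)\le C_3\Big(1+\int_t^{t+1}u_-(c(s))\dd s\Big).
\]
The claim follows because $e^{-\rho s}u_-(c(s))$ is integrable.
\end{proof}

From here to Corollary \ref{barrier} we use only (H2), and $M$ may be any function in $\mathcal C^1((0,+\infty))$.

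We have
\begin{equation}\label{partials}
\partial_yD=q(y)-q(c),\qquad \partial_cD=-A(c)(y-c).
\end{equation}
Moreover $D(y,y)=0$, and by the Inada conditions $D(y,c)\to+\infty$ as $c\to0$ and as $c\to+\infty$. So for $d\ge0$ the equation $D(y,c)=d$ has exactly one root on each side of $y$:
\[
0<c^+(y,d)\le y\le c^-(y,d).
\]
The sign $+$ refers to accumulation and the sign $-$ to decumulation. The functions $c^\pm$ are continuous, and of class $\mathcal C^1$ for $d>0$. Set
\[
P^\pm(y,d):=\pm\big[q(y)-q(c^\pm(y,d))\big].
\]
These functions are continuous, increasing in $d$, and vanish at $d=0$.

\begin{defn}
A locally Lipschitz function $d\ge0$, defined on a subinterval of $(0,+\infty)$, is a \emph{$\pm$barrier} if
\begin{equation}\label{bar}
\pm\big(d'(y)+m(y)\big)\le P^\pm(y,d(y))\quad\text{almost everywhere.}
\end{equation}
It is a \emph{$\pm$solution} if, in addition, equality holds almost everywhere in $\{d>0\}$. In that case $d$ is of class $\mathcal C^1$ in $\{d>0\}$.
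\end{defn}

The reflection $y\mapsto-y$, $X\mapsto -X$ exchanges the two signs in the next three statements, so we prove them for the sign $+$ only.

\begin{lem}\label{ode}
i) Let $d$ be a $+$solution and $\tilde d$ a $+$barrier in $[a,b]$. If $d(b)\le\tilde d(b)$, then $d\le\tilde d$. The same holds for the sign $-$, if $d(a)\le\tilde d(a)$.

ii) For every $b>0$ there is a unique $+$solution $d_b^+$ in $(0,b]$ vanishing at $b$. For every $a>0$ there is a unique $-$solution $d_a^-$ in $[a,+\infty)$ vanishing at $a$.

iii) If a $\pm$barrier vanishes at an interior point $y$ of its domain, then $\pm m(y)\le0$.
\end{lem}

\begin{proof}
i) In $\{d>\tilde d\}$ we have $d>0$, hence $(d-\tilde d)'\ge P^+(y,d)-P^+(y,\tilde d)\ge0$. So $(d-\tilde d)_+$ is non-decreasing, and it vanishes at $b$.

ii) Fix $a\in(0,b)$. For a continuous $d$ on $[a,b]$ with $0\le d\le\int_a^b|m|$, set
\[
h_d(y):=\int_y^b\big[m(z)-P^+(z,d(z))\big]\dd z,\qquad \mathcal Fd(y):=h_d(y)-\min_{[y,b]}h_d .
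\]
Since $P^+\ge0$, we have $0\le\mathcal Fd\le\int_a^b|m|$. The map $\mathcal F$ is continuous in the uniform norm and has an equi-Lipschitz range. By Schauder's theorem it has a fixed point $d$, and $d(b)=0$. The function $y\mapsto\min_{[y,b]}h_d$ is non-decreasing, and locally constant in $\{d>0\}$. Hence $d$ is a $+$solution. By i) it is unique, so the solutions obtained for different $a$ agree.

iii) We have $0\le d(y+\delta)\le\int_y^{y+\delta}[P^+(z,d(z))-m(z)]\dd z$. Divide by $\delta$ and let $\delta\to0^+$.
\end{proof}

The next result is a form of the maximality principle of Peskir (1998). We give the proof, because our $M$ need not be monotone and the stopping boundary may touch the diagonal.

\begin{prop}\label{mart}
For every $y>0$ we have $d_b^+(y)\uparrow\Delta^+(y)$ as $b\uparrow+\infty$, and $d_a^-(y)\uparrow\Delta^-(y)$ as $a\downarrow0$. If $\Delta^\pm$ is locally bounded, then it is a $\pm$solution in $(0,+\infty)$.
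\end{prop}

\begin{proof}
Fix $b\ge y$ and write $d=d_b^+$. We claim that
\begin{equation}\label{truncated}
\max\Big\{\E\big[M(\overline X)-\Psi(X_\infty)\big]\ :\ X\in\mathcal X(y),\ \overline X\le b\Big\}=M(y)-\Psi(y)+d(y).
\end{equation}
Set $\gamma(s):=c^+(s,d(s))$, $h:=-q\circ\gamma$ and $G:=M-\Psi+d$. By \eqref{bar}, $G'\le h$ almost everywhere, with equality in $\{d>0\}$. The convex function $\Psi$ lies above its tangent at $\gamma(s)$, and $D(s,\gamma(s))=d(s)$. Hence, for $x>0$ and $y\le s\le b$,
\begin{equation}\label{tangent}
M(s)-\Psi(x)\le G(s)+h(s)(x-s)\le G(y)+\int_y^sh+h(s)(x-s).
\end{equation}
Let $\overline X_t:=\max_{[0,t]}X$. The Az\'ema--Yor identity reads
\[
\int_y^{\overline X_t}h+h(\overline X_t)(X_t-\overline X_t)=\int_0^th(\overline X_r)\dd X_r .
\]
It follows from It\^o's formula for $h\in\mathcal C^1$, and by uniform approximation for continuous $h$. Both sides define a bounded martingale with mean zero. Taking $s=\overline X$ and $x=X_\infty$ in \eqref{tangent}, we obtain the inequality $\le$ in \eqref{truncated}.

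Now let $X$ be a Brownian motion started at $y$ and stopped at the first time $\tau$ at which $X_t\le\gamma(\overline X_t)$. Since $\gamma(b)=b$, the process stays in $[\min_{[y,b]}\gamma,\,b]$. So $\tau<+\infty$ almost surely, and $X_\infty=\gamma(\overline X)$ by continuity. Every level $s\in[y,\overline X)$ is first reached before $\tau$, so $\gamma(s)<s$, that is, $d(s)>0$. Thus both inequalities in \eqref{tangent} are equalities at $s=\overline X$, $x=X_\infty$. This proves \eqref{truncated}, and hence the first assertion.

Finally, $d'=0$ almost everywhere in $\{d=0\}$, so $|d'|\le|m|+P^+(y,d)$. If $\Delta^+$ is locally bounded, the functions $d_b^+$ are therefore locally equi-Lipschitz and converge locally uniformly. The integrated form of \eqref{bar} passes to the limit. So does the equality, on compact intervals where $\Delta^+>0$.
\end{proof}

\begin{cor}\label{barrier}
Let $y^*>0$. Then $\Delta^+(y^*)=0$ if, and only if, for every $b>y^*$ there is a $+$barrier in $(y^*,b]$ which tends to $0$ at $y^*$. The symmetric statement holds for $\Delta^-$ and the intervals $[a,y^*)$.

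In particular $\Delta^\pm(y^*)=0$ if there is a locally Lipschitz function $\gamma>0$, defined for the $y>0$ with $\pm(y-y^*)>0$ and tending to $y^*$ at $y^*$, such that almost everywhere
\begin{equation}\label{gammabar}
\pm(y-\gamma)\ge0,\qquad \pm\big[A(\gamma)(y-\gamma)\gamma'-m\big]\ge0 .
\end{equation}
\end{cor}

\begin{proof}
If $\Delta^+(y^*)=0$, then $d_b^+$ is such a barrier. Conversely, any barrier dominates $d_b^+$ by Lemma \ref{ode}, i), so $d_b^+(y^*)=0$ for every $b$. Under \eqref{gammabar}, the function $D(y,\gamma(y))$ is a barrier by \eqref{partials}.
\end{proof}

We now return to the growth model. The following lemma converts solutions of \eqref{bar} into solutions of the HJB equation
\[
\rho W(k)=\sup_{c\ge0}\big\{u(c)+W'(k)(F(k)-c)\big\}
\]
in the region where $d>0$.

\begin{lem}\label{transfer}
Let $d$ be a $\pm$solution, and set
\[
\gamma(y):=c^\pm(y,d(y)),\qquad W_d(k):=\frac1\rho\,\Pi\big(F(k),\gamma(F(k))\big).
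\]
Then $W_d$ is locally Lipschitz, and $\rho W_d(k)\ge u(F(k))$, with equality exactly when $d(F(k))=0$. At the points $y=F(k)$ where $d(y)>0$,
\begin{equation}\label{euler}
A(\gamma)(y-\gamma)\gamma'=m,\qquad W_d'(k)=u'(\gamma(y)).
\end{equation}
\end{lem}

\begin{proof}
The key identity is $\partial_c\Pi=u''(c)(y-c)=u'(c)\,\partial_cD$. Let $\Phi(y,d):=\Pi(y,c^\pm(y,d))$. For $d>0$, writing $c=c^\pm(y,d)$, this identity and \eqref{partials} give
\[
\partial_d\Phi=u'(c),\qquad\partial_y\Phi=u'(c)\big[1-q(y)+q(c)\big].
\]
These derivatives stay locally bounded as $d\to0$. So $\Phi$ is locally Lipschitz in $(0,+\infty)\times[0,+\infty)$, and $W_d$ is locally Lipschitz. The comparison with $u\circ F$ follows from the strict concavity of $u$.

In $\{d>0\}$ we have $d'=q(y)-q(\gamma)-m$, for both signs. Differentiating $D(y,\gamma(y))=d(y)$ gives the first equation in \eqref{euler}. Moreover
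\[
\frac{\mathrm d}{\mathrm dy}\Phi(y,d(y))=u'(\gamma)(1-m)=\frac{\rho\,u'(\gamma)}{F'(k)},
\]
which is the second.
\end{proof}

\section{The value function and the optimal controls}

\begin{thm}[\textbf{Solution of the problem}]\label{main}
Assume \emph{(H1)--(H3)}. The deficits $\Delta^\pm$ are finite and locally Lipschitz in $(0,+\infty)$. Define $\gamma^+(y)\le y\le\gamma^-(y)$ and $W^\pm$ by
\[
\int_{\gamma^\pm(y)}^yA(z)(y-z)\dd z=\Delta^\pm(y),\qquad
\rho W^\pm(k)=u(\gamma^\pm(y))+u'(\gamma^\pm(y))\big(y-\gamma^\pm(y)\big),
\]
where $y=F(k)$. Let $\cc(k):=\gamma^+(F(k))$ if $W^+(k)\ge W^-(k)$, and $\cc(k):=\gamma^-(F(k))$ otherwise. Then:

i) $V=\max\{W^+,W^-\}$ in $(0,+\infty)$.

ii) $k\in\mathcal S$ if, and only if, $\Delta^+(F(k))=\Delta^-(F(k))=0$. In this case $F'(k)=\rho$.

iii) For each connected component $(a,b)$ of $(0,+\infty)\setminus\mathcal S$ there is $\theta\in[a,b]$ such that $W^->W^+$ in $(a,\theta)$ and $W^+>W^-$ in $(\theta,b)$. Let $k_0\in(a,b)$. If $k_0\ge\theta$, the feedback $\gamma^+\circ F$ generates an optimal path which increases to $b$. If $k_0\le\theta$, the feedback $\gamma^-\circ F$ generates an optimal path which decreases to $a$.

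iv) Call $\theta$ an \emph{indifference point} if $a<\theta<b$. At such a point $\cc$ jumps downwards and $V$ has a convex kink. At every other point $\cc$ is continuous and $V'=u'(\cc)$.

v) Every optimal path is monotone, and satisfies $c(t)=\cc(k(t))$ almost everywhere while it is positive. If $F'$ is locally Lipschitz, the only optimal paths are those in iii) and the constant ones in $\mathcal S$.
\end{thm}

\begin{proof}
\textbf{\emph{Step 1.}} We attach a path to each solution. Let $d$, $\gamma$ and $W_d$ be as in Lemma \ref{transfer}. The \emph{$d$-path} from $k_0$ follows $\dot k=F(k)-\gamma(F(k))$ while $d(F(k))>0$, and is constant from the first time, if any, at which $d(F(k))=0$. In the first phase the vector field is of class $\mathcal C^1$ and has the sign $\pm$. So the path is monotone, and tends to an endpoint of the component of $\{d\circ F>0\}$ in which it starts. By (H3) it cannot blow up in finite time.

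Put $c(t)=\gamma(F(k(t)))$. By \eqref{euler} and the definition of $W_d$, the derivative of $e^{-\rho t}W_d(k(t))$ is $-e^{-\rho t}u(c(t))$ in the first phase. The same is clearly true in the second. So, as long as the path is positive,
\begin{equation}\label{path}
\int_0^te^{-\rho s}u(c(s))\dd s=W_d(k_0)-e^{-\rho t}W_d(k(t)).
\end{equation}
In the first phase, \eqref{euler} also gives the Euler system
\begin{equation}\label{system}
\dot k=F(k)-c,\qquad \frac{\mathrm d}{\mathrm dt}q(c)=F'(k)-\rho .
\end{equation}

\textbf{\emph{Step 2.}} We show that $\Delta^\pm$ is a $\pm$solution, and that the $\Delta^\pm$-path from $k_0$ is admissible and has utility at least $W^\pm(k_0)$.

Take first $d=d_b^+$ with $b\ge F(k_0)$. The $d$-path stays in $[k_0,F^{-1}(b)]$, so \eqref{path} gives $W_d(k_0)\le V(k_0)$. For $c\le y/2$ we have
\[
\Pi(y,c)\ge u(y)+\tfrac y2\big(u'(c)-u'(y/2)\big).
\]
Since $V$ is locally bounded and $u'(0^+)=+\infty$, the functions $c^+(y,d_b^+(y))$ are locally bounded away from $0$, uniformly in $b$. Hence $\Delta^+$ is locally bounded, and it is a $+$solution by Proposition \ref{mart}. Letting $b\to+\infty$ we get $W^+\le V$. Now \eqref{path} with $d=\Delta^+$ and Lemma \ref{tails}, i) show that the $\Delta^+$-path has utility at least $W^+(k_0)$.

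By \eqref{jensen}, $\Delta^-$ is locally bounded, so it is a $-$solution. If the $\Delta^-$-path has a positive limit, its utility is $W^-(k_0)$ by \eqref{path}. Suppose instead that it tends to $0$. By \eqref{jensen}, $\Delta^-(y)\to0$ as $y\to0$. For fixed $c>0$, the quantity $D(y,c)$ is positive and increases as $y$ decreases from $c$. Therefore $\gamma^-(y)\to0$ as $y\to 0$. By \eqref{system}, $q(c(t))\ge q(c(0))-\rho t$, while $q(0^+)=-\infty$. So the path does not reach $0$ in finite time. Since $W^-$ is increasing in $(0,k_0]$ by \eqref{euler}, the claim follows again from \eqref{path}.

\textbf{\emph{Step 3.}} We describe $W:=\max\{W^+,W^-\}$, which is locally Lipschitz. Let $\mathcal Z$ be the set of stocks at which both deficits vanish. It is closed in $(0,+\infty)$. By Lemma \ref{transfer}, $\rho W\ge u\circ F$, with equality exactly in $\mathcal Z$. By Lemma \ref{ode}, iii), $F'=\rho$ in $\mathcal Z$. Hence almost everywhere in $\mathcal Z$ we have $W'=(u\circ F)'/\rho=u'(\cc)$.

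Let $(a,b)$ be a component of $(0,+\infty)\setminus\mathcal Z$. At a zero of $W^+-W^-$ in $(a,b)$ both deficits are positive, and so
\begin{equation}\label{cross}
(W^+-W^-)'=u'(\gamma^+)-u'(\gamma^-)>0 .
\end{equation}
Thus $W^+-W^-$ has at most one zero in $(a,b)$, where it passes from negative to positive. This defines $\theta$. The deficit $\Delta^+\circ F$ is positive in $(\theta,b)$, and $\Delta^-\circ F$ is positive in $(a,\theta)$. By \eqref{euler}, $W'=u'(\cc)$ in these intervals.

So $W$ is a primitive of $u'(\cc)$. The function $\cc$ is continuous at the points of $\mathcal Z$, because both $\gamma^+$ and $\gamma^-$ are continuous and equal to the output there. Hence $\cc$ is continuous except at the countably many indifference points, and $W$ has the properties stated for $V$ in iv). Moreover $\rho W(k)=\Pi(F(k),\cc(k))$ for every $k>0$.

\textbf{\emph{Step 4.}} We prove that $V\le W$. Let $c\in\Lambda(k_0)$ with $U(c)>-\infty$, and let $t_0\in(0,+\infty]$ be the first time at which $k=0$. In $[0,t_0)$ the function $W(k(t))$ is locally absolutely continuous, with derivative $u'(\cc(k))\dot k$ almost everywhere. This includes the times spent at indifference points, where both sides vanish almost everywhere. Define
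\[
r(t):=u(\cc(k))+u'(\cc(k))\big(c-\cc(k)\big)-u(c)\ \ge0,\qquad k=k(t),\ c=c(t).
\]
It vanishes only when $c(t)=\cc(k(t))$. Using $\rho W=\Pi(F,\cc)$ we find, for $t<t_0$,
\[
\int_0^te^{-\rho s}\big[u(c(s))+r(s)\big]\dd s=W(k_0)-e^{-\rho t}W(k(t))\le W(k_0)-\frac{e^{-\rho t}}{\rho}u(F(k(t))).
\]
Let $t\uparrow t_0$. If $t_0=+\infty$, we apply Lemma \ref{tails}, ii). If $t_0<+\infty$, Gronwall's lemma gives $k=0$ and $c=0$ almost everywhere after $t_0$. Then $u(0)$ is finite, and the utility earned after $t_0$ is $e^{-\rho t_0}u(0)/\rho$. In both cases
\begin{equation}\label{verif}
U(c)+\int_0^{t_0}e^{-\rho s}r(s)\dd s\le W(k_0).
\end{equation}
Together with Step 2, this gives $V=W$, and hence $\mathcal S=\mathcal Z$. Assertions i)--iv) now follow from Steps 1--3.

\textbf{\emph{Step 5.}} We prove v). By \eqref{verif}, an optimal path satisfies $\dot k=f(k)$ almost everywhere in $[0,t_0)$, where $f:=F-\cc$. If $k(t_1)=k(t_2)$ with $t_1<t_2<t_0$, then
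\[
\int_{t_1}^{t_2}\dot k^2\dd t=\int_{t_1}^{t_2}f(k)\dot k\dd t=0 ,
\]
so $k$ is constant in $[t_1,t_2]$. Hence $k$ is monotone.

The path cannot rest at an indifference point, because $f\neq0$ there. So, as long as it lies outside $\mathcal S$, it is one of the paths in iii) and solves \eqref{system}. Suppose that $F'$ is locally Lipschitz. Then \eqref{system} has unique solutions, and the points $(k,F(k))$ with $k\in\mathcal S$ are equilibria. Since $\cc$ is continuous at the points of $\mathcal S$, an optimal path cannot pass from $\mathcal S$ to its complement, or conversely, in finite time. A path which stays in $\mathcal S$ has $\dot k=0$.
\end{proof}

\begin{rem}
For $F(k)=Lk$ with $L>\rho$, and $u'(c)=c^{-\sigma}$, the function $m=1-\rho/L$ is constant and $\Psi(c)=\sigma(c\log c-c)$. The usual condition $L(1-\sigma)<\rho$ for a finite value reads $\sigma/m>1$. This is the range of constants $K=\sigma/m$ for which Doob's inequality $\E\overline X\le K\,\E[X_\infty\log X_\infty]+C_K$ holds; see Gilat (1986).
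\end{rem}

\section{Further properties of the optimal steady states}

\subsection{Linearity and the critical risk aversion}

Call $y^*$ an \emph{optimal steady output} if $F^{-1}(y^*)\in\mathcal S$.

\begin{cor}\label{cone}
Consider three problems satisfying \emph{(H1)--(H3)}, with net gains $M_1,M_2,M$ and risk aversions $A_1,A_2,A$. Suppose that $y^*$ is an optimal steady output for the first two, and that for some $\alpha_1,\alpha_2\ge0$
\[
M-M(y^*)\le\sum_{i=1}^2\alpha_i\big(M_i-M_i(y^*)\big),\qquad A\ge\sum_{i=1}^2\alpha_iA_i\qquad\text{in }(0,+\infty).
\]
Then $y^*$ is an optimal steady output for the third problem.
\end{cor}

\begin{proof}
Add the inequalities \eqref{intro} of the first two problems, with weights $\alpha_i$. Then apply Jensen's inequality to the convex function $\Psi-\alpha_1\Psi_1-\alpha_2\Psi_2$.
\end{proof}

In the rest of the paper $F$ satisfies (H1), $L:=\limsup_{k\to+\infty}F(k)/k$ is finite, and
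\[
u'(c)=c^{-\sigma},\qquad\sigma>0 .
\]
Then (H2) holds. We say that $\sigma$ is \emph{admissible} if $L(1-\sigma)<\rho$; in this case (H3) holds too. The deficits are defined for every $\sigma>0$, and Lemma \ref{ode}, Proposition \ref{mart} and Corollary \ref{barrier} apply to them. For $X\in\mathcal X(y)$ we have
\[
\E[\Psi(X_\infty)]-\Psi(y)=\sigma\Ent X,\qquad \Ent X:=\E\big[X_\infty\log(X_\infty/y)\big].
\]
Fix $k^*>0$, set $y^*=F(k^*)$, and define
\begin{equation}\label{best}
\sigma^*=\sigma^*(k^*):=\sup_{X}\frac{\big(\max\{\E[M(\overline X)],\E[M(\underline X)]\}-M(y^*)\big)_+}{\Ent X}\in[0,+\infty],
\end{equation}
where $X$ runs over the non-constant elements of $\mathcal X(y^*)$. For any $\sigma>0$, both deficits vanish at $y^*$ exactly when $\sigma\ge\sigma^*$.

\begin{cor}\label{critical}
Let $\sigma$ be admissible. Then $k^*\in\mathcal S$ if, and only if, $\sigma\ge\sigma^*(k^*)$. A sufficient condition is
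\[
F(k)-F(k^*)-\rho(k-k^*)\le\frac\sigma2\Big(\sqrt{F(k)}-\sqrt{F(k^*)}\Big)^2\qquad\forall k>0 .
\]
\end{cor}

\begin{proof}
The first assertion is Theorem \ref{main}, ii). For $\tilde M(y):=\frac\sigma2(\sqrt y-\sqrt{y^*})^2$, the function $\gamma=\sqrt{y^*y}$ satisfies $\sigma(y-\gamma)\gamma'/\gamma=\tilde M'$. By Corollary \ref{barrier}, \eqref{intro} holds at $y^*$ for $\tilde M$. So it holds for every $M$ with $M-M(y^*)\le\tilde M$.
\end{proof}

\subsection{An explicit test for technologies of arbitrary shape}

In the rest of this section we choose the unit of the good so that $y^*=1$. This replaces $m(y)$ by $m(y^*y)$ and leaves $\sigma^*$ unchanged.

Let $S:[0,+\infty)\to[0,1)$ and $Z:[0,+\infty)\to[0,+\infty)$ be the inverses of
\[
s\mapsto-\log(1-s)-s\qquad\text{and}\qquad z\mapsto e^z-1-z .
\]
These two maps are power series with positive coefficients, starting from the quadratic term. Hence $S$ and $Z$ are increasing and strictly concave, and the ratios $S(g)/\sqrt g$ and $Z(g)/\sqrt g$ decrease from the limit $\sqrt2$ at $g=0$.

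Since $D(y,c)=\sigma[y\log(y/c)-y+c]$, we have
\[
P^+(y,\sigma yg)=\sigma\big(g+S(g)\big),\qquad P^-(y,\sigma yg)=\sigma Z(g).
\]
In particular, $d=\sigma yg$ is a $+$barrier if, and only if, $g\ge0$ and
\begin{equation}\label{gform}
yg'\le S(g)-m/\sigma ,
\end{equation}
with equality in $\{g>0\}$ for $+$solutions. Now define
\[
n(y):=\frac1\sigma\int_1^y\frac{m(z)}{\max\{1,z\}}\dd z,\qquad B(y):=\frac{y\log y-y+1}{\max\{1,y\}},
\]
\[
p(y,g):=\begin{cases}S(g)/y&\text{if }y>1\\ Z(g/y)&\text{if }y<1,\end{cases}
\qquad R(y):=\Big|\int_1^yp\big(z,n_-(z)\big)\dd z\Big| .
\]
Thus $n(y)$ measures the gain available at the output $y$, $B(y)$ its distance from $y^*$, and $R(y)$ the losses which have to be crossed on the way.

\begin{thm}\label{test}
Let $F$ satisfy \emph{(H1)} with $L<+\infty$, let $\sigma$ be admissible, and set
\[
\Gamma:=\sup_{y>0,\ y\ne1}\ \frac{n(y)}{B(y)+2R(y)} .
\]
If $\Gamma\le1/4$, then $k^*$ is an optimal steady state. If $\Gamma>3/2$, it is not.
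\end{thm}

\begin{proof}
We treat each side of $1$ separately. A dot denotes the derivative with respect to $x=|y-1|$, and we omit the first argument of $p$. Put $d=\sigma\max\{1,y\}\,g$. The $+$barrier condition for $y>1$ and the $-$barrier condition for $y<1$ both become
\begin{equation}\label{unified}
g\ge0,\qquad\dot g+\dot n\le p(g).
\end{equation}
A direct computation gives $\dot B=p(B)$, and by definition $\dot R=p(n_-)$.

Suppose $\Gamma\le1/4$, and set $g:=\frac12(B+R)-n$. Then $g\ge B/4$, and $g$ vanishes at $x=0$. Where $n\ge0$, the monotonicity of $p(g)/\sqrt g$ gives
\[
p(g)\ge p(B/4)\ge\tfrac12p(B)=\dot g+\dot n .
\]
Where $n<0$, we have $g\ge\frac12B+\frac12n_-$, and concavity gives
\[
p(g)\ge\tfrac12p(B)+\tfrac12p(n_-)=\dot g+\dot n .
\]
So \eqref{unified} holds. By Corollary \ref{barrier} and Theorem \ref{main}, $k^*\in\mathcal S$.

Conversely, let $k^*\in\mathcal S$ and fix a point $\bar x>0$ on one of the two sides. By Corollary \ref{barrier}, \eqref{unified} has a solution in $[0,\bar x]$ with $g(0)=0$. Let $I(x):=\int_0^xp(g)$. Then $g+n\le I$, so $n\le I$ and $g\le I+n_-$. Since $p$ is subadditive, $\dot I\le p(I)+\dot R$. For $\delta>0$ the function
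\[
\tilde I(x):=\delta+R(\bar x)+\int_0^xp(I)
\]
therefore dominates $I$ in $[0,\bar x]$, and its derivative is at most $p(\tilde I)$. Where $\tilde I>B$ and $x>0$,
\[
\frac{\mathrm d}{\mathrm dx}\Big(\sqrt{\tilde I}-\sqrt B\Big)\le\frac{p(\tilde I)}{2\sqrt{\tilde I}}-\frac{p(B)}{2\sqrt B}\le0 .
\]
Hence $\sqrt{\tilde I}-\sqrt B$ never exceeds its initial value $\sqrt{\delta+R(\bar x)}$. Letting $\delta\to0$ we obtain, at $\bar x$,
\[
n\le\big(\sqrt B+\sqrt R\big)^2\le\tfrac32(B+2R).\qedhere
\]
\end{proof}

\subsection{The unstable steady state}

Suppose that $F'(k^*)=\rho$. If $F''(k^*)$ exists, set
\[
\mu:=m'(1)=\frac{F(k^*)F''(k^*)}{\rho^2}.
\]
When $\mu>0$, the linearization of \eqref{system} is an unstable node for $\sigma\ge4\mu$ and an unstable focus for $\sigma<4\mu$. It is known that a focus is not optimal. The next theorem gives the global counterpart of this local test. Define
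\[
J(y):=\int_1^y\frac{m(z)}{z-1}\dd z,\qquad\lambda(y):=\frac1{y-1}\int_1^y\log z\dd z=\frac{y\log y}{y-1}-1 .
\]

\begin{thm}\label{two}
Let $F$ satisfy \emph{(H1)}, and let $\sigma^*$ be the constant \eqref{best}, with $y^*=1$. Suppose that there are $0\le a<1<b\le+\infty$ such that $(y-1)m(y)\ge0$ in $(a,b)$ and $(y-1)m(y)\le0$ at the other points of $(0,+\infty)$. Set
\[
\Theta:=\sup_{y\in(a,b),\ y\ne1}\frac{J(y)}{\lambda(y)}\in[0,+\infty].
\]

i) $\Theta\le\sigma^*\le2\Theta$.

ii) If $F''(k^*)$ exists, then $J/\lambda\to2\mu$ as $y\to1$, and $\sigma^*\ge4\mu$. Hence $\sigma^*=4\mu$ if $\Theta=2\mu$, while $\sigma^*>4\mu$ if $\Theta>4\mu$.

iii) Neither constant in i) can be improved in this class of technologies.
\end{thm}

\begin{proof}
i) Let $1<y<b$, and let $X$ be a Brownian motion started at $1$ and stopped at $1-\delta$ or $y$. Then $\mathbb P(\overline X\ge z)=\delta/(z-1+\delta)$ for $1\le z\le y$. As $\delta\to0$,
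\[
\frac{\E[M(\overline X)]-M(1)}\delta=\int_1^y\frac{m(z)\dd z}{z-1+\delta}\ \to\ J(y),\qquad
\frac{\Ent X}{\delta}=\frac{\E[X_\infty\log X_\infty-X_\infty+1]}\delta\ \to\ \lambda(y),
\]
the first limit by monotone convergence. For $a<y<1$ we stop at $y$ or $1+\delta$ and use $\underline X$; the limits are then $|J(y)|$ and $|\lambda(y)|$. Hence $\sigma^*\ge\Theta$.

For the upper bound let $\sigma>2\Theta$. Redefine $J$ outside $(a,b)$ so that it is continuous, and constant on each side; set $j:=J/\sigma$. The function $|\lambda|$ increases with the distance from $1$ on each side. So for every $y\neq1$
\[
|j|\le\tfrac12|\lambda|,\qquad J'\ge0,\qquad J'\ge\frac{m}{y-1}.
\]

For $y>1$ take $\gamma:=e^{2j}$. By Jensen's inequality, $\gamma\le e^\lambda\le(1+y)/2$. Therefore
\[
\sigma(y-\gamma)\frac{\gamma'}\gamma=2(y-\gamma)J'\ge(y-1)J'\ge m .
\]

For $y=1-h<1$ take $\gamma:=2e^j-1$. By induction $4^{-i}\binom{2i}i\ge\frac1{i+1}$, so
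\[
-\lambda(y)=\sum_{i\ge1}\frac{h^i}{i(i+1)}\le\sum_{i\ge1}\binom{2i}i\frac{h^i}{i\,4^i}=-2\log\frac{1+\sqrt y}2 .
\]
Since $j\ge\lambda/2$, this gives $\gamma\ge\sqrt y>y$. Consequently $(\gamma-y)(1+\gamma)-\gamma(1-y)=\gamma^2-y\ge0$, and
\[
\sigma(\gamma-y)\frac{\gamma'}\gamma=\frac{(\gamma-y)(1+\gamma)}\gamma J'\ge(1-y)J'\ge-m .
\]
On both sides $\gamma\to1$ as $y\to1$, and \eqref{gammabar} holds. So both deficits vanish at $1$, that is, $\sigma\ge\sigma^*$.

ii) The limit follows from $\lambda(y)\sim(y-1)/2$. Let $\mu>0$, and let $\sigma>0$ be such that $\sigma\ge\sigma^*$. Take a solution $g\ge0$ of \eqref{gform} to the right of $1$, with $g(1)=0$. Since $S(g)\le\sqrt{2g}$,
\[
g(1+h)+\frac{\mu+o(1)}{2\sigma}h^2\le\int_1^{1+h}\sqrt{2g}\qquad\text{as }h\to0^+ .
\]
For small $h$ this implies $\max_{[1,1+h]}g\le2h^2$. So $\kappa:=\limsup_{h\to0^+}g(1+h)/h^2$ is finite. The same inequality now gives $\mu/(2\sigma)\le\sqrt{\kappa/2}-\kappa\le1/8$. Thus $\sigma^*\ge4\mu$, and the last assertions follow from i).

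iii) Every continuous $m<1$ with compact support in $(0,+\infty)$ comes from a technology satisfying (H1), namely $F^{-1}(y)=\rho^{-1}\int_0^y(1-m)$. For such a technology $L=\rho$, so every $\sigma>0$ is admissible.

First take $m=\varepsilon\chi(y)(y-1)\lambda'(y)$, where $\varepsilon>0$ is small and $0\le\chi\le1$ is a smooth cutoff equal to $1$ near $1$. Then $\Theta=\varepsilon=2\mu$, so $\sigma^*=2\Theta$ by ii).

Next take $m\ge0$, supported in $[y_0,y_0+\delta]$ with $y_0>1$, and with integral $\varepsilon>0$. Doob's weak inequality for the non-negative submartingale $X\log X-X+1$ gives
\[
\E[M(\overline X)]-M(1)\le\varepsilon\,\mathbb P(\overline X\ge y_0)\le\frac{\varepsilon\Ent X}{(y_0-1)\lambda(y_0)},
\]
while $M(\underline X)=M(1)$. Hence
\[
\frac\varepsilon{(y_0+\delta-1)\lambda(y_0+\delta)}\le\Theta\le\sigma^*\le\frac\varepsilon{(y_0-1)\lambda(y_0)},
\]
and $\sigma^*/\Theta\to1$ as $\delta\to0$.
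\end{proof}

\begin{rem}\label{fronts}
If $A$ were constant, the first equation in \eqref{euler} would read $ww'=w-m/A$ for the saving $w=y-\gamma$. This is the phase plane equation of the travelling fronts of a reaction-diffusion equation. In this analogy $\sigma^*$ plays the role of the squared minimal speed, and the cases $\sigma^*=4\mu$ and $\sigma^*>4\mu$ correspond to pulled and pushed fronts. Corollary \ref{barrier} parallels the min-max principle of Hadeler and Rothe (1975), and \eqref{best} parallels the variational principle of Benguria and Depassier (1996). An integral like $J$ is used to bound front speeds from above by Marcelli and Papalini (2018).
\end{rem}

\section{The concave-convex-concave technology}

We now take the technology of Bartaloni (2014), in the case in which stagnation competes with endogenous growth. Besides (H1), we assume the following.
\begin{itemize}
\item[(H4)] There are $0<\underline k<\overline k$ such that $F'$ is strictly decreasing in $[0,\underline k]$ and in $[\overline k,+\infty)$, and strictly increasing in $[\underline k,\overline k]$. Moreover $F'(\underline k)<\rho<\min\{F'(0),L\}$, where $L=F'(+\infty)$.
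\end{itemize}
Then $F'=\rho$ has exactly two roots $k_1<k_2$, with outputs $y_1<y_2$. The function $m$ is negative in $(y_1,y_2)$ and positive outside $[y_1,y_2]$. Let $\hat k>k_2$ be the stock at which $F(k)-\rho k$ returns to its value at $k_1$, and set
\[
\sigma_0:=1-\rho/L,\qquad\sigma_1:=\sigma^*(k_1),\qquad\sigma_2:=\sigma^*(k_2).
\]
The admissible risk aversions are the $\sigma>\sigma_0$. We call $F-\cc$ the \emph{optimal saving}.

\begin{thm}\label{phase}
Assume \emph{(H1)}, \emph{(H4)} and $u'(c)=c^{-\sigma}$. Then
\[
\sigma_0<\sigma_1<\sigma_2,\qquad\sigma_1\le\Big(1-\frac\rho{F'(\overline k)}\Big)\frac{y_2}{y_2-y_1}.
\]
Theorem \ref{two} applies to $\sigma_2$, which is finite if $F''(k_2)$ exists. For every $\sigma>\sigma_0$ the optimal saving is positive in $(0,k_1)$. Moreover:

i) If $\sigma_0<\sigma<\sigma_1$, then $\mathcal S=\emptyset$ and the optimal saving is positive everywhere.

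ii) If $\sigma=\sigma_1$, then $\mathcal S=\{k_1\}$ and the optimal saving is positive at every other stock.

iii) If $\sigma_1<\sigma<\sigma_2$, then $\mathcal S=\{k_1\}$ and there is exactly one indifference point $\theta$. It lies in $(k_1,\hat k)$. The optimal saving is negative in $(k_1,\theta)$ and positive in $(\theta,+\infty)$.

iv) If $\sigma\ge\sigma_2$, then $\mathcal S=\{k_1,k_2\}$, the function $\cc$ is continuous and $V\in\mathcal C^1((0,+\infty))$. The optimal saving is negative in $(k_1,k_2)$ and positive in $(k_2,+\infty)$.
\end{thm}

\begin{proof}
We write $\Delta_\sigma^\pm$ for the deficits. By \eqref{jensen},
\begin{equation}\label{nodown}
\Delta_\sigma^-=0\quad\text{in }(0,y_1]\cup[F(\hat k),+\infty).
\end{equation}
In particular $\sigma\ge\sigma_1$ exactly when $\Delta_\sigma^+(y_1)=0$. For $y_1\le y<y'\le y_2$ and $b>y_2$, the function $z\mapsto\big(d_b^+(y')+M(y')-M(z)\big)_+$ is a $+$barrier in $[y,y']$, because $m\le0$ there. By Lemma \ref{ode}, i) and Proposition \ref{mart},
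\begin{equation}\label{valley}
\Delta_\sigma^+(y)\le\big(\Delta_\sigma^+(y')+M(y')-M(y)\big)_+ .
\end{equation}
Taking $y=y_1$ and $y'=y_2$, we see that $\sigma_1\le\sigma_2$.

\textbf{\emph{Step 1.}} We prove the bounds on $\sigma_1$ and the finiteness of $\sigma_2$. For the upper bound on $\sigma_1$, apply \eqref{gammabar} to $\gamma(y)=\max\{y_1,\,yy_1/y_2\}$. In $(y_1,y_2)$ we have $\gamma'=0$ and $m<0$. For $y>y_2$ we have $\sigma(y-\gamma)\gamma'/\gamma=\sigma(1-y_1/y_2)$, while $m\le1-\rho/F'(\overline k)$.

Suppose that $\sigma_1\le\sigma_0$. Then, for $\sigma=\sigma_0$ and every $b>F(\overline k)$, inequality \eqref{gform} has a solution $g\ge0$ in $[y_1,b]$ with $g(y_1)=0$. Since $S<1$, we have $g(F(\overline k))\le C_0$, with $C_0$ independent of $b$. For $y\ge F(\overline k)$ we have $m\ge\sigma_0$. So $g$ decreases there, and $yg'\le S(C_0)-1<0$. For large $b$ this makes $g$ negative, a contradiction.

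The sign condition of Theorem \ref{two} holds at $k_2$, with $a=y_1/y_2$ and $b=+\infty$. The ratio $J/\lambda$ is bounded at infinity because $m<1$. It is bounded near $1$ if $F''(k_2)$ exists, and then $\sigma_2\le2\Theta<+\infty$.

\textbf{\emph{Step 2.}} We prove that, for $\sigma>\sigma_0$,
\begin{equation}\label{equiv}
\sigma>\sigma_1\iff\Delta_\sigma^+(y)=0\ \text{ for some }y\in(y_1,y_2].
\end{equation}
The function $\sigma\mapsto\Delta_\sigma^+(y)$ is a supremum of affine functions. It is finite in $(\sigma_0,+\infty)$ by Theorem \ref{main}, hence continuous there. If $\Delta_\sigma^+(y)=0$, then $\Delta_{\sigma'}^+(y)\le M(y_1)-M(y)$ for some $\sigma'<\sigma$. By \eqref{valley}, $\sigma'\ge\sigma_1$. This proves the implication $\Leftarrow$. Applied with $y=y_2$, it also shows that $\sigma_2>\sigma_1$.

Now let $\sigma>\sigma_1$, and suppose that $\Delta_\sigma^+>0$ in $(y_1,y_2]$. Set $h:=\Delta_\sigma^+/y$ and $h_1:=\Delta_{\sigma_1}^+/y$. Both vanish at $y_1$, and $0<h\le h_1$ in $(y_1,y_2]$. Let $f(v):=\sigma_1S(v/\sigma_1)$. By the equality case in \eqref{gform} and the strict concavity of $S$,
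\[
yh_1'=f(h_1)+|m|,\qquad yh'=\sigma S(h/\sigma)+|m|>f(h)+|m|\qquad\text{in }(y_1,y_2).
\]
The integral $\phi(v):=\int_0^v1/f$ converges, since $f(v)\sim\sqrt{2\sigma_1v}$ as $v\to0$. We have
\[
y\,(\phi\circ h)'>1+\frac{|m|}{f(h)}\ge1+\frac{|m|}{f(h_1)}=y\,(\phi\circ h_1)'.
\]
Integrating from $y_1$ gives $h>h_1$, a contradiction. This proves \eqref{equiv}.

\textbf{\emph{Step 3.}} We identify the regimes. The set $\mathcal S$ is given by Corollary \ref{critical}, so it remains to locate the points $\theta$ of Theorem \ref{main}. By \eqref{nodown}, $\theta=0$ in the component of $(0,+\infty)\setminus\mathcal S$ which contains $(0,k_1)$. This proves i), and the positivity of the saving in $(0,k_1)$.

If $\sigma=\sigma_1$, both deficits are positive in $(y_1,y_2)$, by \eqref{equiv} and Lemma \ref{ode}, iii). As in \eqref{cross}, $W^+-W^-$ increases in $(k_1,k_2)$ from the value $0$. So $\theta=k_1$ in the component $(k_1,+\infty)$, which proves ii).

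If $\sigma_1<\sigma<\sigma_2$, then $\Delta^+_\sigma$ vanishes in a right neighbourhood of $y_1$, by \eqref{equiv} and \eqref{valley}. So $\theta>k_1$. By \eqref{nodown}, $W^+(\hat k)>W^-(\hat k)$, so $\theta<\hat k$. This proves iii).

If $\sigma\ge\sigma_2$, then $\Delta^+_\sigma=0$ in $[y_1,y_2]$ by \eqref{valley}. The null function is a $-$barrier in $[y_2,+\infty)$, so $\Delta^-_\sigma=0$ there by Lemma \ref{ode}, i). Hence there is no indifference point, and iv) follows from Theorem \ref{main}.
\end{proof}

\end{document}
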